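\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Hyp}{\mathrm{Hyp}}
\newcommand{\K}{\mathcal{K}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Certifying the Expected Size of Conformal Prediction Sets\\ under Exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Split conformal prediction controls its error rate under exchangeability alone. The formula of Dhillon, Deligiannidis and Rainforth for the expected size of its sets needs independence. It also involves two unknown functions, and their confidence interval is guaranteed only when one of these is known. We remove both restrictions. First, we give the expected size, and the whole law of the size, for exchangeable data. Second, for bounded or truncated sizes, we bracket the expected size by explicit functions of an observed sample and of two scalar random variables with known law. This yields finite-sample confidence bounds for every score, distribution and calibration size. In large i.i.d.\ samples, when the size does not depend on the feature, our bound needs no more data than the best valid bound tailored to the true distribution. In general we need at most an explicit constant factor more, with no smoothness assumption, and we prove that no method attains the factor one.
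\end{abstract}

\section{INTRODUCTION}

Consider a laboratory that plans to install a diagnostic classifier. For each specimen, the system will return a shortlist of diagnoses, and a specialist will check every entry. The laboratory has labeled specimens from a trial, and will calibrate the system later on a batch of a different size.

Its first question is: \emph{will the list contain the right diagnosis?} Split conformal prediction \citep{papadopoulos2002,vovk2005} gives a finite-sample answer whenever the specimens are exchangeable. They may share an unknown batch effect, or be drawn from a finite archive.

Its second question decides the budget: \emph{how long will the lists be, and how sure can we be of that?} The main theorem of \citet{dhillon2024} expresses the expected size as the integral of a binomial probability against a \emph{multiplicative factor}. This answer is weaker than the first one in two ways. It requires independence, and can be far off without it (cf.\ Section~\ref{sec:examples}). It is also stated in terms of the score distribution and the multiplicative factor, which the laboratory does not know. For adaptive scores the factor has to be estimated. The authors point out that their intervals then lack a guarantee, and several of their reported error frequencies equal one.

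We strengthen the theorem in both respects. Our contributions are the following:
\begin{itemize}
\item We determine the law of the set size under exchangeability. As a consequence, we characterize when more calibration data reduce the expected size, which \citet{dhillon2024} left unresolved (cf.\ Section~\ref{sec:quantification}).
\item We replace the two unknown functions by the observed data, one binomial variable and one Gaussian variable. This gives confidence bounds that are valid in finite samples, for any score, under exchangeability (cf.\ Section~\ref{sec:estimation}).
\item We compare these bounds with every valid competitor at every distribution. They are asymptotically optimal for a known factor. For an unknown factor they are optimal up to an explicit constant, and exact optimality at all distributions is impossible (cf.\ Sections~\ref{sec:known} and~\ref{sec:unknown}).
\end{itemize}

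\section{BACKGROUND}

Data points $Z_i=(X_i,Y_i)$ lie in a product $\mathcal X\times\mathcal Y$ of standard Borel spaces. We write $|\cdot|$ for a $\sigma$-finite measure on $\mathcal Y$. The measurable non-conformity function $R:\mathcal X\times\mathcal Y\to\mathbb R$ is fixed, and any randomization that it uses is part of the feature. Put $R_i=R(Z_i)$. The calibration data are $Z_1,\dots,Z_n$ and the test datum is $Z_0$.

For a significance level $\alpha\in(0,1)$, define
\[
j=\lceil(1-\alpha)(n+1)\rceil,\qquad q=\frac{j}{n+1},\qquad B\sim\mathrm{Beta}(j,n+1-j),
\]
where $B$ is independent of all data. We assume $j\le n$, since otherwise the prediction set is $\mathcal Y$. The threshold $\tau$ is the $j$th smallest calibration score, and the prediction set is $\hat C=\{y:R(X_0,y)\le\tau\}$.

The multiplicative factor is the measure $\#_R(S)=\E|\{y:R(X_0,y)\in S\}|$. Theorem~1 of \citet{dhillon2024} states that
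\begin{equation}\label{eq:source}
\E|\hat C|=\int\Prb\{\tau\ge r\}\,\#_R(dr)=\int\Prb\{\Bin(n,F(r-))<j\}\,\#_R(dr).
\end{equation}
The first equality assumes that test and calibration scores are independent. The second also assumes that the calibration scores are i.i.d.\ with distribution function $F$.

To treat the mean and the law of the size together, fix a non-decreasing $\varphi:[0,\infty]\to[0,\infty]$ and let
\[
v(x,r)=\varphi\big(|\{y:R(x,y)\le r\}|\big),\quad r\in[-\infty,\infty],\qquad\qquad \theta=\E\,\varphi(|\hat C|).
\]
The identity gives the expected size, and $\varphi(s)=\ind{s>s_0}$ gives a tail probability. Throughout, $F^{-1}(u)=\inf\{r:F(r)\ge u\}$, $\Phi$ is the standard normal distribution function, $z_\gamma=\Phi^{-1}(1-\gamma)$ and $c_\gamma=\sqrt{2\ln(1/\gamma)}$.

\section{RELATED WORK}

The closest work is \citet{dhillon2024}. Since then, \citet{zecchin2024} have bounded the expected size through the generalization error of the model. Under independence and smoothness, \citet{das2026} expand the mean and variance of the interval length, and \citet{wang2026} prove a central limit theorem for the average size given the calibration data. \citet{li2026} finds the size-optimal score under covariate shift, and bounds the error of a resampling estimate of the size for model selection. We know of no earlier confidence bound for the expected size that is both valid for arbitrary scores and provably efficient.

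Several of our ingredients are classical. The beta law of conformal coverage is due to \citet{vovk2012}, and \citet{marques2023} treats the exchangeable case. The beta and negative hypergeometric weights below are those of the quantile estimators of \citet{harrell1982} and \citet{kaigh1982}. Our comparison of calibration sizes uses the sign-change argument of \citet{karlin1963}.

Our confidence bounds start from the binomial interval for a quantile \citep{thompson1936}. We combine it with post-stratification and with maximization over an unobserved quantity, in the spirit of \citet{berger1994}. Combining two independent statistics through a disc resembles the circular conditional error function of \citet{proschan1995}. The aim of joining finite-sample validity with large-sample efficiency comes from \citet{romano2000}, who treat a bounded mean. Our local expansions are of the type introduced by \citet{bahadur1966}, but assume no density.

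\section{THEORETICAL QUANTIFICATION}\label{sec:quantification}

Independence enters \eqref{eq:source} because $\#_R$ counts labels by the \emph{value} of their score, and this value can carry information about $\tau$. We count labels by the \emph{rank} of their score instead.

Let the calibration data be the first $n$ members of a pool $Z_1,\dots,Z_m$, where $n\le m\le\infty$. For finite $m$, let $K_m(r)$ be the number of pool scores strictly below $r$, and define the \emph{rank factor}
\[
\nu_m(i)=\E\big|\{y:K_m(R(X_0,y))=i\}\big|,\qquad i=0,\dots,m.
\]
A label of rank $i$ is accepted when fewer than $j$ of the $i$ lower scores are used for calibration. Write $\Hyp(m,i,n)$ for the number of marked items in $n$ draws without replacement from $m$ items of which $i$ are marked. With $0\cdot\infty=0$, we obtain
\begin{equation}\label{eq:finite-mean}
\E|\hat C|=\sum_{i=0}^m\Prb\{\Hyp(m,i,n)<j\}\,\nu_m(i).
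\end{equation}
The same reasoning gives the law of the size. With the sorted pool scores $R_{(1)}\le\dots\le R_{(m)}$,
\begin{equation}\label{eq:finite-law}
\E\big[\varphi(|\hat C|)\,\big|\,X_0,R_{(1)},\dots,R_{(m)}\big]=\sum_{i=1}^m\pi_m(i)\,v(X_0,R_{(i)}),
\qquad \pi_m(i)=\frac{\binom{i-1}{j-1}\binom{m-i}{n-j}}{\binom mn}.
\end{equation}

For $m=\infty$, let $F$ be the limiting empirical distribution function of the scores. It may be random and depend on $X_0$. The rank factor is now the measure $\nu(S)=\E|\{y:F(R(X_0,y)-)\in S\}|$ on $[0,1]$, and
\begin{equation}\label{eq:infinite}
\E|\hat C|=\int_{[0,1]}\Prb\{\Bin(n,u)<j\}\,\nu(du),\qquad
\E\big[\varphi(|\hat C|)\,\big|\,X_0,F\big]=\E_B\,v(X_0,F^{-1}(B)),
\end{equation}
where $\E_B$ averages over $B$ only. The next theorem collects these identities. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[Size of prediction sets without independence]\label{thm:size}
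Suppose that the joint law of $X_0$ and the pool is invariant under finite permutations of the pool. Then \eqref{eq:finite-mean} and \eqref{eq:finite-law} hold if $m<\infty$, and \eqref{eq:infinite} holds if $m=\infty$. For $m=n$, no invariance is needed.
\end{theorem}

The rank factor depends on neither $n$ nor $\alpha$, so it describes all calibration sizes up to $m$ at once. If test and pool scores are independent, then $\nu_m(i)=\int\Prb\{K_m(r)=i\}\,\#_R(dr)$. Taking $m=n$ recovers both equalities in \eqref{eq:source}.

\subsection{Insights}

For $m=\infty$, Theorem~\ref{thm:size} gives $\theta=\E g(B)$ with the non-decreasing \emph{size curve}
\[
g(u)=\E\,v(X_0,F^{-1}(u)).
\]
The data enter only through $g$, and the pair $(n,\alpha)$ only through $B$. This lets us compare two calibration sizes.

\begin{corollary}[Number of calibration data]\label{cor:n}
Let $m=\infty$ and let $\varphi$ be the identity. Fix $\alpha$ and $n<n'$, and let $j',q'$ correspond to $n'$. Passing from $n$ to $n'$ does not increase the expected size
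\begin{itemize}
\item[(i)] for every problem, if and only if $j'=j$;
\item[(ii)] for every problem with a finite convex size curve, if and only if $q'\le q$.
\end{itemize}
\end{corollary}

For example, with i.i.d.\ data and the $l_1$ loss, $g=2F^{-1}$. This is convex when the absolute residual has a non-increasing density. At $\alpha=0.1$, the expected size is then non-increasing along $n=9,19,29,\dots$. For convex curves, only the rounding in $j$ can make additional data harmful.

\subsection{Conditional Expectation}

Suppose that $Z_0,\dots,Z_m$ are exchangeable and $m$ is finite, as when a fixed dataset is split at random. The relevant quantity is then the expectation given the unordered dataset. Sort all $m+1$ points by score as $Z_{[1]},\dots,Z_{[m+1]}$, and let
\begin{equation}\label{eq:pool}
\theta_{\rm pool}=\frac1{m+1}\sum_{l=1}^{m+1}\sum_{i=1}^m\pi_m(i)\,v\big(X_{[l]},R_{[i+\ind{i\ge l}]}\big).
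\end{equation}

\begin{corollary}[Size conditioned on the dataset]\label{cor:pool}
If $Z_0,\dots,Z_m$ are exchangeable, the conditional expectation of $\varphi(|\hat C|)$ given the unordered dataset is $\theta_{\rm pool}$.
\end{corollary}

Thus \eqref{eq:pool} is the exact average over all random splits. Applied to any $k\ge n+1$ of the exchangeable points, it is an unbiased estimate of $\theta$ that needs no multiplicative factor.

\section{PRACTICAL ESTIMATION}\label{sec:estimation}

We now turn Theorem~\ref{thm:size} into a statement about $k\ge4$ accessible points $Z'_1,\dots,Z'_k$, where $k$ may be smaller than $n$. We first take all data to be i.i.d.\ from a distribution $P$, and then remove this assumption.

From here on, $\varphi$ takes values in $[0,1]$. If $|\mathcal Y|<\infty$, this is only a rescaling. Otherwise it covers truncated sizes and tail probabilities. Some such restriction is necessary (cf.\ Section~\ref{sec:examples}).

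By Theorem~\ref{thm:size}, $\theta$ is the mean of $\psi(x)=\E_B\,v(x,F^{-1}(B))$. Suppose that we were told the number $A$ of accessible points below the population $q$-quantile of the score. This single number would locate all nearby quantiles among the observed scores, and hence nearly determine $\psi$. It would also split the sample into two strata with known weights $q$ and $1-q$. The remaining error would be that of a stratified mean, which is nearly Gaussian given $A$. We do not know $A$, but we know its law, so we can try every plausible value.

\paragraph{Locating the Quantiles}
Sort the accessible points by score, breaking ties at random. Let $R'_{(i)}$ be the sorted scores, with $R'_{(i)}=-\infty$ for $i\le0$ and $R'_{(i)}=\infty$ for $i>k$. For $\delta\in(0,1)$, put
\[
\Lambda=4+\ln(k/\delta),\qquad e(u)=\sqrt{2\Lambda k|u-q|}+2\Lambda.
\]
For a candidate value $a\in\{2,\dots,k-2\}$, define
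\begin{gather*}
J_a^-(u)=\lceil a+k(u-q)-e(u)\rceil,\qquad J_a^+(u)=\lfloor a+k(u-q)+e(u)\rfloor,\\
\psi_a^\pm(x)=\E_B\,v\big(x,R'_{(J_a^\pm(B))}\big).
\end{gather*}
Each $\psi_a^\pm(x)$ is a finite weighted sum that can be computed from the data.

\paragraph{Stratifying}
For a function $f$, let $\bar f_0$ and $V_0$ be its sample mean and unbiased sample variance over the $a$ lowest points. Define $\bar f_1$ and $V_1$ in the same way over the other $k-a$ points. Put
\begin{gather*}
\hat\mu_a(f)=q\bar f_0+(1-q)\bar f_1,\qquad s_a(f)^2=\frac{q^2V_0}{a}+\frac{(1-q)^2V_1}{k-a},\\
T_{a,z}(f)=\hat\mu_a(f)+z\,s_a(f),\qquad M_a=\max\Big\{\frac q{a-1},\frac{1-q}{k-a-1}\Big\}.
\end{gather*}
The two computable functions that bracket $\theta$ are
\begin{equation}\label{eq:thetapm}
\theta^\pm(a,z)=T_{a,z}(\psi_a^\pm)\pm M_a\Big(\frac1\delta+2|z|\sqrt\Lambda+\frac{z^2}4\Big).
\end{equation}

\begin{theorem}[Expected size in terms of the accessible data]\label{thm:pivot}
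For every $P,R,\varphi,n,k$, there are mutually independent variables $A\sim\Bin(k,q)$ and $G\sim N(0,1)$, on an extension of the probability space, with the following property. With probability at least $1-2\delta$, either $A\notin\{2,\dots,k-2\}$ or
\[
\theta^-(A,G)\le\theta\le\theta^+(A,G).
\]
Consequently, if a fixed region $\K\subseteq\{2,\dots,k-2\}\times\mathbb R$ satisfies
\begin{equation}\label{eq:region}
\Prb\{(A,G)\in\K\}\ge1-\gamma+2\delta,
\end{equation}
then $[\inf_\K\theta^-,\ \sup_\K\theta^+]$ contains $\theta$ with probability at least $1-\gamma$.
\end{theorem}

Condition \eqref{eq:region} involves no unknown quantity. If no region of the desired shape meets it, we report $[0,1]$.

\paragraph{Exchangeable Data}
For an infinite exchangeable sequence, Theorem~\ref{thm:pivot} applies conditionally on the directing measure, and covers the conditional value of $\theta$. For a finite dataset of $m+1$ points that includes the accessible ones, we make two changes. First, we resample: draw $k$ indices with replacement from $\{0,\dots,m\}$, and replace every occurrence of the $r$th distinct index by $Z'_r$. Second, in the definition of $\psi_a^\pm$ we replace $B$ by $B^\pm=(I\pm\frac12)/(m+1)$, where $I\sim\pi_m$.

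\begin{corollary}[Confidence interval under exchangeability]\label{cor:exch}
If $Z_0,\dots,Z_m$ are exchangeable and $k$ prespecified ones among them are accessible, then the modified interval contains $\theta_{\rm pool}$ with probability at least $1-\gamma$.
\end{corollary}

\paragraph{Efficiency}
We return to i.i.d.\ data and study the upper bound $\bar\theta=\sup_\K\theta^+$, since a user wants to certify that the sets are small. Fix $\alpha$, $\gamma\in(0,\frac12)$ and $\beta\in(0,1-\gamma)$, and set $\delta=\gamma k^{-1/4}/2$. A \emph{problem sequence} assigns $(P,R,\varphi,n)$ to each $k$, subject only to $n/(\ln k)^3\to\infty$. Let
\[
\eta=k^{-1/2}\,(\ln k)^{3/4}\,\min(n,k)^{-1/4}=o(k^{-1/2}).
\]
A \emph{competitor} is a possibly randomized statistic $\theta'$ with $\Prb\{\theta'\ge\theta\}\ge1-\gamma$ under every data distribution. It may be designed with knowledge of the true $P$.

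We call $\bar\theta$ \emph{$\kappa$-efficient} on a class of problem sequences if there is a constant $C$ such that, for every sequence in the class, every sequence of budgets $\vartheta$, and every sequence of competitors using $\lfloor\kappa k\rfloor$ points,
\begin{equation}\label{eq:efficient}
\Prb\{\theta'\le\vartheta\}\ge1-\beta\ \text{ for all large }k
\quad\Longrightarrow\quad
\liminf_{k\to\infty}\Prb\{\bar\theta\le\vartheta+C\eta\}\ge1-\beta.
\end{equation}
In words, a budget that any valid method can certify from $\kappa k$ points is certified by $\bar\theta$ from $k$ points, up to $o(k^{-1/2})$. Since the problem may change with $k$, this comparison is uniform over distributions and scores.

We describe regions in the standardized coordinates
\[
w=(h(a),z),\qquad h(a)=\frac{a/k-q}{\omega},\qquad\omega=\sqrt{q(1-q)/k}.
\]
Table~\ref{tab:regions} lists the three regions that we use.

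\begin{table}[ht]
\centering
\caption{\textbf{Regions and their efficiency.} In each row, $c$ is the smallest value that satisfies \eqref{eq:region}. All three bounds are valid for every problem. The first column is the class on which the stated efficiency holds.}
\label{tab:regions}
\begin{tabular}{lll}
\toprule
Problems & Region & Efficiency $\kappa$\\
\midrule
Known factor & $\K_1=\{h\le c,\ \|w\|\le\sqrt{2\Lambda}\}$ & $1$\\
All problems & $\K_2=\{\|w\|\le c\}$ & $(z_\gamma+z_\beta)^2/(c_\gamma+c_\beta)^2$\\
Smooth problems & $\K_3=\{\hat\lambda\cdot w\le c,\ \|w\|\le D\}$ & tends to $1$ as $D\to\infty$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Known Multiplicative Factor}\label{sec:known}

We say that the factor is known when $v(x,r)$ does not depend on $x$, as for the $l_p$ and 0-1 losses. Then $s_a(\psi_a^\pm)=0$, and only the binomial coordinate matters.

\begin{theorem}[Optimality with a known factor]\label{thm:known}
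The bound with region $\K_1$ is $1$-efficient on all problem sequences with a known factor.
\end{theorem}

The bound does not depend on $\beta$ or $\vartheta$. It is therefore asymptotically most accurate for all budgets at once, whether or not the scores have a density.

For comparison, the interval in Corollary~3 of \citet{dhillon2024} shifts the empirical quantile level by $\sqrt{\ln(2/\gamma)/(2k)}$. Our two-sided version, with $|h|\le c$, shifts it by $(z_{\gamma/2}+o(1))\sqrt{\alpha(1-\alpha)/k}$. To reach the same shift at $\gamma=0.1$, theirs needs asymptotically about $6$ times as many points when $\alpha=0.1$, and about $56$ times as many when $\alpha=0.01$.

\subsection{Unknown Multiplicative Factor}\label{sec:unknown}

Now both coordinates matter. The errors from the threshold and from the features can reinforce or cancel each other, and the size curve can have jumps. The disc $\K_2$ handles all of these cases.

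For smooth problems only one direction in the plane matters, and it can be learned. Call a problem sequence \emph{smooth} if $P,R,\varphi$ are fixed, $g$ is continuously differentiable near $1-\alpha$, and
\begin{equation}\label{eq:smooth}
\mathrm{Var}\Big(v\big(X,F^{-1}(1-\alpha)\big)+g'(1-\alpha)\ind{U>1-\alpha}\Big)>0.
\end{equation}
Here $U=F(R(Z)-)+\xi\,[F(R(Z))-F(R(Z)-)]$ is the randomized population rank of $Z=(X,Y)$, with $\xi$ independent and uniform on $[0,1]$.

To learn the direction, take $\lfloor\sqrt k\rfloor$ further points and compute $h$ and $\theta^+$ for this pilot sample alone. Let $a_0$ and $a_1$ be the values with $h$ closest to $0$ and to $1$. Let $\hat\lambda$ be the unit vector in the direction of
\begin{equation}\label{eq:pilot}
\big(\theta^+(a_1,0)-\theta^+(a_0,0),\ \ \theta^+(a_0,1)-\theta^+(a_0,0)\big),
\end{equation}
or $(1,0)$ if this is undefined. Theorem~\ref{thm:pivot} applies to $\K_3$ conditionally on the pilot. For $D>c_\gamma$, define $z_{\gamma,D}$ by $\Prb\{N_1\le z_{\gamma,D},\ \|N\|\le D\}=1-\gamma$, where $N\sim N(0,I_2)$.

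\begin{theorem}[Optimality with an unknown factor]\label{thm:unknown}
\leavevmode
\begin{itemize}
\item[(i)] On all problem sequences, the bound with region $\K_2$ is $\kappa$-efficient with $\kappa=(z_\gamma+z_\beta)^2/(c_\gamma+c_\beta)^2$.
\item[(ii)] On smooth problem sequences, the bound with region $\K_3$ is $\kappa$-efficient with $\kappa=(z_\gamma+z_\beta)^2/(z_{\gamma,D}+z_\beta)^2$.
\item[(iii)] No upper confidence bound of level $1-\gamma$ is $1$-efficient on all problem sequences.
\end{itemize}
\end{theorem}

In (i), $\kappa\approx0.36$ for $\gamma=\beta=0.1$, and $\kappa\to1$ as $\gamma,\beta\to0$. In (ii), $\kappa>0.9999$ for $\gamma=\beta=0.1$ and $D=5$. Part (iii) and Theorem~\ref{thm:known} show that the known and unknown settings differ in what any method can achieve.

\section{EXAMPLES}\label{sec:examples}

\paragraph{Dependence}
Let a fair coin select one of two sites, from which all data are then drawn. The feature is the site, and the label space is finite. At the first site, the true label has score $0$ and all others have score $1$. At the second, these scores are $2$ and $3$. The rank factor has mass $1$ at $0$ and mass $|\mathcal Y|-1$ at $1$, so \eqref{eq:infinite} gives the correct expected size, $1$. The first integral in \eqref{eq:source} equals $(|\mathcal Y|+2)/4$. For $\alpha<\frac12$, the second tends to $(|\mathcal Y|+1)/2$ as $n\to\infty$.

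\paragraph{An Unknown Factor}
Let $X$ be uniform on $\{0,1\}$, $\mathcal Y=\{1,2\}$, $Y=1$, $R(x,1)=0$ and $R(x,2)=x$. The expected size is $3/2$. For $k=n$, both ends of the unknown-factor interval of \citet{dhillon2024} are exponentially close to $2-k^{-1}\sum_iX'_i$. For large $k$, that interval can cover $3/2$ only if exactly half of the $X'_i$ equal one. Its coverage therefore tends to zero, whereas ours is at least $1-\gamma$.

\paragraph{Unbounded Sizes}
Take the $l_1$ loss on $\mathbb R$ with $\varphi$ the identity. Following \citet{bahadur1956}, move mass $\varepsilon$ from $P$ to a point with score $r$. The expected size becomes at least $2r\varepsilon^n$, so any valid bound satisfies $(1-\varepsilon)^k\,\Prb_P\{\theta'<2r\varepsilon^n\}\le\gamma$. Letting $r\to\infty$ and then $\varepsilon\to0$ gives $\Prb_P\{\theta'<\infty\}\le\gamma$. This is why Section~\ref{sec:estimation} takes $\varphi$ bounded.

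\section{CONCLUSIONS}

We have extended the formula for the expected size of split conformal sets to exchangeable data and to the whole law of the size. We have also given it a form that depends only on observed data and on two variables with known law. The laboratory in our introduction can now certify the length of its lists under the same assumption that certifies their coverage.

Validity holds in finite samples, but the efficiency results are asymptotic and concern i.i.d.\ data with fixed $\alpha$ and $n/(\ln k)^3\to\infty$. We do not determine the best constant in Theorem~\ref{thm:unknown}(i). We have not tuned the remainder terms or run experiments, and for moderate $k$ and a known factor the interval of \citet{dhillon2024} can be narrower.

\appendix
\section{PROOFS}\label{app:proofs}

We use the following known inequalities.
\begin{itemize}
\item[(F1)] \emph{Bernstein's inequality.} Let $S$ be a sum of independent centered variables bounded by $1$ in absolute value, with $\mathrm{Var}\,S\le V$. Then $\Prb\{|S|>\sqrt{2Vx}+2x/3\}\le2e^{-x}$.
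\item[(F2)] \citet[Theorem~10]{maurer2009}. Let $V$ be the unbiased sample variance of $a\ge2$ i.i.d.\ variables in $[0,1]$ with variance $\sigma^2$. Then $\Prb\{|\sqrt V-\sigma|>\sqrt{2x/(a-1)}\}\le2e^{-x}$.
\item[(F3)] \citet[Theorem~1.1]{goldstein2010}. Let $S=\sum_iS_i$ be a sum of independent centered variables with $\mathrm{Var}\,S=s^2>0$. The Wasserstein-1 distance between $S$ and $N(0,s^2)$ is at most $s^{-2}\sum_i\E|S_i|^3$. In particular, it is at most $M$ if all $|S_i|\le M$.
\item[(F4)] $\Prb\{|B-q|>x\}\le2e^{-2nx^2}$. This is Hoeffding's inequality, because $\Prb\{B\le u\}=\Prb\{\Bin(n,u)\ge j\}$ and $j-1\le nq\le j$.
\end{itemize}

\subsection{Proof for Theorem~\ref{thm:size}}

\begin{proof}
We have $\varphi(|\hat C|)=v(X_0,\tau)$. Also, $\tau\ge r$ if and only if fewer than $j$ calibration scores lie strictly below $r$.

Let $m<\infty$. Applying an independent uniform permutation to the pool preserves the joint law, and changes neither $X_0$ nor the sorted scores. Given these, the calibration scores therefore form a uniform $n$-subset of the sorted list. For $m=n$, this is true without any assumption. Exactly $\binom{i-1}{j-1}\binom{m-i}{n-j}$ subsets have position $i$ as their $j$th smallest position, which proves \eqref{eq:finite-law}. The conditional probability of $y\in\hat C$ is $\Prb\{\Hyp(m,i,n)<j\}$ at $i=K_m(R(X_0,y))$. Integrating over $y$ and the data, by Tonelli's theorem, gives \eqref{eq:finite-mean}.

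Let $m=\infty$. The sequence $((X_0,R_i))_{i\ge1}$ is exchangeable. By de Finetti's theorem, the scores are i.i.d.\ with distribution function $F$ given $(X_0,F)$. Conditionally, $\tau$ then has the law of $F^{-1}(B)$, and $y\in\hat C$ has probability $\Prb\{\Bin(n,u)<j\}$ at $u=F(R(X_0,y)-)$. Tonelli's theorem gives \eqref{eq:infinite}.
\end{proof}

\subsection{Proof for Corollary~\ref{cor:n}}

\begin{proof}
Let $\ell=n+1-j=\lfloor\alpha(n+1)\rfloor$, and define $\ell'$ and $B'$ correspondingly. Then $j'\ge j$ and $\ell'\ge\ell$. The densities $p_B$ and $p_{B'}$ satisfy
\[
p_{B'}(u)/p_B(u)\propto u^{j'-j}(1-u)^{\ell'-\ell}.
\]

(i) If $j'=j$, this ratio decreases. Hence $B'$ is stochastically smaller than $B$, and $\E g(B')\le\E g(B)$. If $j'>j$, take the 0-1 loss with two labels and a classifier of accuracy $u$. The expected size is $2-\Prb\{B\le u\}$. As $u\to0$, we have $\Prb\{B\le u\}\asymp u^j$ and $\Prb\{B'\le u\}\asymp u^{j'}$. So the expected size increases for small $u$.

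(ii) The $l_1$ loss with a uniform absolute residual on $[0,1]$ has $g(u)=2u$ and expected size $2q$. This proves necessity. For sufficiency, by (i) we may assume $j'>j$. Then $q'\le q$ forces $\ell'>\ell$. The ratio is bounded, strictly log-concave and vanishes at both endpoints, so it exceeds one exactly on an interval $(u_1,u_2)$ with $0<u_1<u_2<1$.

We may assume $\E g(B)<\infty$, and then $\E g(B')<\infty$. Let $g_0$ be the affine function that agrees with $g$ at $u_1$ and $u_2$. Its slope $b_0$ is non-negative. By convexity, $(g-g_0)(p_{B'}-p_B)\le0$ everywhere. Hence $\E g(B')-\E g(B)\le b_0(q'-q)\le0$.
\end{proof}

\subsection{Proof for Corollary~\ref{cor:pool}}

\begin{proof}
Given the unordered dataset, the test datum has the law of $Z_{[l]}$ for a uniform $l$, and the calibration data are a uniform $n$-subset of the remaining points. The $i$th smallest remaining score is $R_{[i+\ind{i\ge l}]}$. Apply \eqref{eq:finite-law} and average over $l$.
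\end{proof}

\subsection{Proof for Theorem~\ref{thm:pivot}}

We first show that $T_{a,z}$ is almost monotone. This lets us replace $\psi$ by $\psi_A^\pm$ even where these functions are far apart, as happens near a jump of the size curve.

\begin{lemma}\label{lem:monotone}
If $0\le f'-f\le C$, then $T_{a,z}(f)\le T_{a,z}(f')+Cz^2M_a/4$ for all $z\in\mathbb R$.
\end{lemma}

\begin{proof}
Let $\Delta=f'-f$. Its sample variances satisfy $V_0\le\frac a{a-1}C\bar\Delta_0$ and $V_1\le\frac{k-a}{k-a-1}C\bar\Delta_1$. Hence $s_a(\Delta)^2\le CM_a\hat\mu_a(\Delta)$. Since $s_a$ is a seminorm,
\[
T_{a,z}(f)-T_{a,z}(f')\le-\hat\mu_a(\Delta)+|z|\sqrt{CM_a\hat\mu_a(\Delta)}\le Cz^2M_a/4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pivot}]
Let $U_i$ be the randomized population rank of $Z'_i$, defined after \eqref{eq:smooth}, with the variables $\xi_i$ also used to break ties. The $U_i$ are i.i.d.\ uniform. Almost surely, $R(Z'_i)=F^{-1}(U_i)$, and sorting by $U_i$ gives our ordering of the sample. Let $N(u)$ be the number of $U_i\le u$, and set $A=N(q)\sim\Bin(k,q)$. For all $u\in(0,1)$,
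\begin{equation}\label{eq:orderstat}
R'_{(N(u))}\le F^{-1}(u)\le R'_{(N(u)+1)}.
\end{equation}

\emph{Step 1: the quantiles.} Consider the grid $\{0,1\}\cup((q+\mathbb Z/k)\cap[0,1])$, which has at most $k+2$ points other than $q$. At each of them, $|N(u)-A|\sim\Bin(k,|u-q|)$. Apply (F1) with $x=\Lambda$, and use the monotonicity of $N$ between grid points. Except with probability $2(k+2)e^{-\Lambda}$, for all $u\in[0,1]$,
\begin{equation}\label{eq:band}
|N(u)-A-k(u-q)|\le1+\sqrt{2\Lambda(k|u-q|+1)}+2\Lambda/3\le e(u)-1.
\end{equation}
The last inequality uses $2+\sqrt{2\Lambda}\le4\Lambda/3$, which holds for $\Lambda\ge4$. Since $N(u)$ is an integer, \eqref{eq:band} gives $J_A^-(u)\le N(u)$ and $N(u)+1\le J_A^+(u)$. By \eqref{eq:orderstat},
\begin{equation}\label{eq:bracket}
\psi_A^-\le\psi\le\psi_A^+\quad\text{pointwise}.
\end{equation}

\emph{Step 2: the Gaussian variable.} Condition on the set $\{i:U_i\le q\}$, and suppose that its size $a$ lies in $\{2,\dots,k-2\}$. The two groups are independent i.i.d.\ samples from the laws given $U\le q$ and given $U>q$. Let $\sigma_0^2$ and $\sigma_1^2$ be the variances of $\psi$ under these laws. Then $S=\theta-\hat\mu_a(\psi)$ is a sum of independent centered terms bounded by $M_a$, with variance
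\[
\bar s_a^2=q^2\sigma_0^2/a+(1-q)^2\sigma_1^2/(k-a).
\]
By (F3), the quantile coupling gives a conditionally standard normal $G$ with $\E|S-\bar s_aG|\le M_a$. If $\bar s_a=0$, or if $a$ is outside the stated range, draw $G$ independently. The conditional law of $G$ is always $N(0,1)$, so $G$ is independent of $A$. By Markov's inequality, $|S-\bar s_aG|\le M_a/\delta$ except with conditional probability $\delta$.

\emph{Step 3: the variance.} Under the same conditioning, apply (F2) to each group. Except with probability $4e^{-\Lambda}$, the triangle inequality in $\mathbb R^2$ gives
\[
|s_a(\psi)-\bar s_a|^2\le\frac{2\Lambda q^2}{a(a-1)}+\frac{2\Lambda(1-q)^2}{(k-a)(k-a-1)}\le4\Lambda M_a^2.
\]

The exceptional events have total probability at most $\delta+(2k+8)e^{-\Lambda}\le2\delta$. Outside them, if $2\le A\le k-2$, Steps 2 and 3 give
\[
|\theta-T_{A,G}(\psi)|\le M_A\big(1/\delta+2|G|\sqrt\Lambda\big).
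\]
Now \eqref{eq:bracket} and Lemma~\ref{lem:monotone} with $C=1$ give $\theta^-(A,G)\le\theta\le\theta^+(A,G)$. The coverage statement follows from \eqref{eq:region} by a union bound.
\end{proof}

\subsection{Proof for Corollary~\ref{cor:exch}}

\begin{proof}
Condition on the unordered dataset. The accessible points are then a uniform ordered sample without replacement. In a sample with replacement, given the pattern of repetitions, the distinct values also form such a sample. Our resampled points are therefore i.i.d.\ uniform on the dataset.

Let $F$ be the empirical distribution function of its $m+1$ scores. Let $\psi(l)$ be the inner sum in \eqref{eq:pool}, so that $\psi$ has mean $\theta_{\rm pool}$. Since $F^{-1}(B^-)=R_{[I]}$ and $F^{-1}(B^+)=R_{[I+1]}$,
\[
\E_I\,v\big(X_{[l]},F^{-1}(B^-)\big)\le\psi(l)\le\E_I\,v\big(X_{[l]},F^{-1}(B^+)\big).
\]
Step 1 above holds for all $u$ simultaneously, so it gives \eqref{eq:bracket} for the modified $\psi_A^\pm$. The rest of that proof uses only that $\psi$ is a fixed $[0,1]$-valued function of the sampled point, with mean equal to the target.
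\end{proof}

\subsection{Lemmas on Efficiency}

Fix a problem sequence and let $\epsilon=\sqrt{\ln k/k}$. Then
\[
q\to1-\alpha,\qquad\Lambda\asymp\ln k,\qquad k^{-3/4}=o(\epsilon^{3/2}),\qquad\epsilon^{3/2}\le\eta.
\]
Constants in $O(\cdot)$ depend only on $\alpha,\gamma,\beta$ and the fixed numbers $D$ and $\kappa$. ``With high probability'' means with probability tending to one. We regard $P$ as the law of $(Z,U)$, and write $Pf$ and $P_kf$ for population and sample means. By (F4), the window $\mathcal W=\{u:|u-q|\le\sqrt{\Lambda/(2n)}\}$ satisfies $\Prb\{B\notin\mathcal W\}\le1/k$.

Extend $F^{-1}$ by $-\infty$ on $(-\infty,0]$ and by $\infty$ on $[1,\infty)$, and let
\[
\psi_t(x)=\E_B\,v\big(x,F^{-1}(B+t)\big),\qquad t\in\mathbb R.
\]
This family is non-decreasing in $t$. Let $\chi=(\ind{U>q}-(1-q))/\sqrt{q(1-q)}$, so that $P_k\chi=-h(A)/\sqrt k$. For a bounded $f$ and $w=(h,z)$, define
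\begin{gather*}
b(f)=P(f\chi),\qquad f^\circ=f-Pf-b(f)\chi,\qquad\sigma(f)^2=P(f^\circ)^2,\\
L_w(f)=Pf+k^{-1/2}\big(h\,b(f)+z\,\sigma(f)\big).
\end{gather*}
Here $f^\circ=f-\E[f\mid\chi]$. Thus $f^\circ$ is orthogonal to $1$ and $\chi$, and $|f^\circ|\le1$ when $0\le f\le1$.

\begin{lemma}\label{lem:shift}
Let $t_a=\omega(h(a)-h(A))=(a-A)/k$. There is a constant $C_1$ such that, with high probability, for all $(a,z)$ with $\|w\|\le\sqrt{2\Lambda}$,
\[
T_{a,z}(\psi_{t_a-C_1\eta})-O(\eta)\le\theta^+(a,z)\le T_{a,z}(\psi_{t_a+C_1\eta})+O(\eta).
\]
\end{lemma}

\begin{proof}
Work on the event where \eqref{eq:band} holds and $|h(A)|\le\sqrt{2\Lambda}$. Then $t_a=O(\epsilon)$ and $M_a=O(1/k)$. For $u\in\mathcal W$, put $u_\pm=u+t_a\pm C_1\eta$. The points $u$ and $u_\pm$ are within $O(\sqrt{\ln k/\min(n,k)})$ of $q$. Since $\eta=o(\epsilon)$, the constant here does not depend on $C_1$ once $k$ is large. We can therefore choose $C_1$ such that $u_\pm\in(0,1)$ and $e(u)+e(u_\pm)\le C_1k\eta$ for large $k$. By \eqref{eq:band},
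\begin{align*}
N(u_+)&\ge a+k(u-q)+C_1k\eta-e(u_+)\ge J_a^+(u),\\
N(u_-)+1&\le a+k(u-q)-C_1k\eta+e(u_-)\le J_a^-(u)\le J_a^+(u).
\end{align*}
By \eqref{eq:orderstat}, $F^{-1}(u_-)\le R'_{(J_a^+(u))}\le F^{-1}(u_+)$. Averaging over $u=B$ gives
\[
\psi_{t_a-C_1\eta}-1/k\le\psi_a^+\le\psi_{t_a+C_1\eta}+1/k.
\]
Apply Lemma~\ref{lem:monotone} with $C=2$, and note that the remainder in \eqref{eq:thetapm} is $O(k^{-3/4})$.
\end{proof}

The next lemma shows that, near any given level, the sampling error is two-dimensional. Monotonicity in $t$ takes the place of smoothness.

\begin{lemma}\label{lem:expansion}
Fix $D$ and a sequence of numbers $\vartheta_0$. There are a constant $C_2>0$ and random vectors $W=(-h(A),W_2)$, converging in law to $N(0,I_2)$, with the following property. With high probability, for all $t$ and all $(a,z)$ with $\|w\|\le D$:
\begin{itemize}
\item[(a)] $|T_{a,z}(\psi_t)-P\psi_t|\le C_2\epsilon$;
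\item[(b)] if $|P\psi_t-\vartheta_0|\le C_2\epsilon$, then $T_{a,z}(\psi_t)=L_{w+W}(\psi_t)+O(\eta)$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: monotone families.} Let $(f_t)$ be a family of $[0,1]$-valued functions that is non-decreasing in $t$. We claim that, with high probability, for all $s$ and $t$,
\begin{equation}\label{eq:chain}
|(P_k-P)f_t|=O(\epsilon),\qquad|(P_k-P)(f_t-f_s)|=O\big(\epsilon\sqrt{|Pf_t-Pf_s|}+\epsilon^2\big).
\end{equation}
Group the indices by the value of $\lfloor kPf_t\rfloor$, and take the pointwise infimum and supremum in each group. These are monotone limits, and the two from one group have means within $1/k$ of each other. Together with zero, they form a totally ordered set of at most $2k+3$ functions.

Apply (F1) with $x=3\ln k$ to each difference $\Delta$ of two of them, using $P\Delta^2\le|P\Delta|$. With probability $1-O(1/k)$, \eqref{eq:chain} holds for this finite set. Each $f_t$ then differs from the infimum of its group by $O(\epsilon^2)$ in both $P$-mean and $P_k$-mean. This proves the claim.

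\emph{Step 2: expansion.} Apply \eqref{eq:chain} to $\psi_t$, and to the products of $\psi_t$ and $\psi_t^2$ with $\ind{U\le q}$ and with $\ind{U>q}$. Assume also that $|h(A)|\le\sqrt{2\Lambda}$. Splitting the sample at $a$ instead of $A$ moves $O(k\epsilon)$ points. So for $f=\psi_t$, the sample mean and variance of each group are within $O(\epsilon)$ of the mean and variance in the corresponding stratum. Hence
\[
\sqrt{q(1-q)}\,(\bar f_1-\bar f_0)=b(f)+O(\epsilon),\qquad k\,s_a(f)^2=\sigma(f)^2+O(\epsilon).
\]
The second relation gives $s_a(f)=\sigma(f)/\sqrt k+O(\epsilon^{3/2})$. We also have the identities
\[
\hat\mu_a(f)=P_kf+\omega h(a)(\bar f_1-\bar f_0),\qquad P_kf=Pf-h(A)b(f)/\sqrt k+P_kf^\circ.
\]
Combining them,
\begin{equation}\label{eq:expansion}
T_{a,z}(\psi_t)=P\psi_t+P_k\psi_t^\circ+k^{-1/2}\big[(h(a)-h(A))\,b(\psi_t)+z\,\sigma(\psi_t)\big]+O(\eta).
\end{equation}
Every term on the right after the first is $O(\epsilon)$. This proves (a) and fixes $C_2$.

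\emph{Step 3: a single residual.} Let $\mathcal T=\{t:|P\psi_t-\vartheta_0|\le C_2\epsilon\}$, which is not random. Choose $t_*\in\mathcal T$, or $t_*=0$ if $\mathcal T$ is empty, and put $f_*=\psi_{t_*}$.

If $\sigma(f_*)\ge k^{-1/4}$, let $W_2=\sqrt k\,P_kf_*^\circ/\sigma(f_*)$. Then $W$ is a normalized sum of i.i.d.\ centered vectors with identity covariance and norm $O(k^{1/4})$. Otherwise, let $W_2$ be an independent standard normal variable. In this case, both $P_kf_*^\circ$ and $W_2\sigma(f_*)/\sqrt k$ have standard deviation at most $k^{-3/4}=o(\eta)$. In either case, Lindeberg's theorem gives the limit law of $W$, and with high probability
\[
P_kf_*^\circ=W_2\sigma(f_*)/\sqrt k+O(\eta),\qquad|W_2|\le\sqrt{\ln k}.
\]

For $t\in\mathcal T$, the difference $\Delta=\psi_t-f_*$ has constant sign, so $P\Delta^2\le P|\Delta|\le2C_2\epsilon$. Therefore $|\sigma(\psi_t)-\sigma(f_*)|=O(\sqrt\epsilon)$ and $b(\Delta)=O(\epsilon)$. By \eqref{eq:chain},
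\[
P_k\Delta^\circ=(P_k-P)\Delta-b(\Delta)P_k\chi=O(\epsilon^{3/2}).
\]
Thus $P_k\psi_t^\circ=W_2\sigma(\psi_t)/\sqrt k+O(\eta)$. Substituting in \eqref{eq:expansion} proves (b).
\end{proof}

The last lemma shows that the same quantities $L_w$ limit every competitor.

\begin{lemma}\label{lem:lower}
Suppose that the left side of \eqref{eq:efficient} holds, and fix $0\le d<d_0=(z_\gamma+z_\beta)/\sqrt\kappa$. For all large $k$ and all $w=(h,z)\in\mathbb R^2$ with $\|w\|\le d$,
\[
L_w(\psi_{\omega h+C_1\eta})\le\vartheta+O(\eta).
\]
\end{lemma}

\begin{proof}
Put $f=\psi_{\omega h+C_1\eta}$ and $h'=h+(C_1+1)\eta/\omega=h+o(1)$. Let
\[
\zeta=h'\chi+z\,f^\circ/\sigma(f),
\]
where the second term is omitted if $\sigma(f)<k^{-1/4}$. Then $P\zeta=0$, $P\zeta^2\le d^2+o(1)$ and $|\zeta|=O(k^{1/4})$. For large $k$, $dP'=(1+\zeta/\sqrt k)\,dP$ defines a law of $(Z,U)$. Its $Z$-marginal is a data distribution, whose target value we denote by $\theta(P')$. By orthogonality, $P'f=L_w(f)+O(\eta)$.

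Let $H$ be the distribution function of $U$ under $P'$. Since $f^\circ$ has mean zero on $\{U\le q\}$, we have $H(q)=q-\omega h'$. By the Cauchy--Schwarz inequality,
\[
|H(u)-u+\omega h'|\le\sqrt{P\zeta^2\,|u-q|/k}.
\]
For $u\in\mathcal W$ and $u'=u+\omega h+C_1\eta$, the right side at $u'$ is $O(\eta/\sqrt{\ln k})=o(\eta)$. Hence $H(u')\le u-\eta+o(\eta)<u$, and so $H^{-1}(u)\ge u'$. Under $P'$, the threshold has the law of $F^{-1}(H^{-1}(B))$. It follows that
\[
\theta(P')\ge P'f-1/k\ge L_w(f)-O(\eta).
\]

It remains to show that $\theta(P')\le\vartheta$ for all large $k$, uniformly in $w$. Suppose that this fails along a subsequence, with $w$ depending on $k$. By validity, the event $\{\theta'\le\vartheta\}$ has probability at most $\gamma$ under $P'$. By assumption, it has probability at least $1-\beta$ under $P$.

Pass to a further subsequence on which $\kappa P\zeta^2\to\varsigma^2\le\kappa d^2$. Since $|\zeta|=o(\sqrt k)$, the log-likelihood ratio of the competitor's sample, with the variables $U_i$ included, is
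\[
k^{-1/2}\sum_{i\le\kappa k}\zeta(Z'_i,U_i)-\varsigma^2/2+o_P(1).
\]
It converges in law under $P$ to $N(-\varsigma^2/2,\varsigma^2)$. The Neyman--Pearson lemma then gives $1-\beta\le\Phi(\varsigma-z_\gamma)$. Thus $\sqrt\kappa\,d\ge z_\gamma+z_\beta$, which contradicts $d<d_0$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:known}}

\begin{proof}
Assume the left side of \eqref{eq:efficient} with $\kappa=1$, and fix $0<d<z_\gamma+z_\beta$. By the central limit theorem, $c\to z_\gamma$. Each $\psi_t$ is constant in $x$, so $T_{a,z}(\psi_t)=L_w(\psi_t)=\psi_t$.

If $-h(A)\le d-c$, then $t_a\le\omega d$ throughout $\K_1$. Outside an event of vanishing probability, Lemma~\ref{lem:shift} and Lemma~\ref{lem:lower} at $w=(d,0)$ then give
\[
\bar\theta\le\psi_{\omega d+C_1\eta}+O(\eta)\le\vartheta+O(\eta).
\]
The event $-h(A)\le d-c$ has limiting probability $\Phi(d-z_\gamma)$. The constants do not depend on $d$, so we may let $d\uparrow z_\gamma+z_\beta$.
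\end{proof}

\subsection{Proof for Theorem~\ref{thm:unknown}}

\begin{proof}[Proof of (i)]
Here $c\to c_\gamma$ and $d_0=c_\gamma+c_\beta$. Assume the left side of \eqref{eq:efficient}, and fix $d\in(c_\gamma,d_0)$. Work on the events of Lemmas~\ref{lem:shift} and~\ref{lem:expansion}, with $\vartheta_0=\vartheta$ and $D=d_0$, and suppose that $\|W\|\le d-c$.

Take $(a,z)\in\K_2$ and put $t=t_a+C_1\eta$. The vector $w+W$ has norm at most $d$ and first coordinate $t_a/\omega$. Lemma~\ref{lem:lower} therefore gives
\[
L_{w+W}(\psi_t)\le\vartheta+O(\eta).
\]
In particular, $P\psi_t\le\vartheta+O(k^{-1/2})\le\vartheta+C_2\epsilon$ for large $k$. If also $P\psi_t\ge\vartheta-C_2\epsilon$, then Lemma~\ref{lem:expansion}(b) gives $T_{a,z}(\psi_t)\le\vartheta+O(\eta)$. Otherwise, Lemma~\ref{lem:expansion}(a) gives $T_{a,z}(\psi_t)<\vartheta$.

By Lemma~\ref{lem:shift}, $\bar\theta\le\vartheta+O(\eta)$. The event $\|W\|\le d-c$ has limiting probability $1-e^{-(d-c_\gamma)^2/2}$, which tends to $1-\beta$ as $d\uparrow d_0$.
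\end{proof}

\begin{proof}[Proof of (ii)]
Let $f_0=v(\cdot,F^{-1}(1-\alpha))$. Uniformly over $t=O(k^{-1/2})$, monotonicity and the smoothness of $g$ give
\begin{gather*}
P|\psi_t-f_0|\le\E|g(B+t)-g(1-\alpha)|\to0,\\
P\psi_t-\theta=\E[g(B+t)-g(B)]=t\,g'(1-\alpha)+o(k^{-1/2}).
\end{gather*}
For the second line, use the mean value theorem on $\mathcal W$ and $\Prb\{B\notin\mathcal W\}\le1/k$. Hence $b(\psi_t)\to b_*$ and $\sigma(\psi_t)\to\sigma_*$, where the limits are $b(f_0)$ and $\sigma(f_0)$ computed with $1-\alpha$ in place of $q$. Let
\[
\lambda=\big(\sqrt{\alpha(1-\alpha)}\,g'(1-\alpha)+b_*,\ \sigma_*\big).
\]
Its squared norm is the variance in \eqref{eq:smooth}, so $\lambda\ne0$. Uniformly over bounded $w=(h,z)$,
\begin{equation}\label{eq:linear}
L_w(\psi_{\omega h\pm C_1\eta})=\theta+k^{-1/2}(\lambda\cdot w+o(1)).
\end{equation}

Apply Lemma~\ref{lem:expansion} with $\vartheta_0=\theta$. For bounded $w$ we have $t_a=O_P(k^{-1/2})$, so the condition in part (b) holds at $t=t_a\pm C_1\eta$ with high probability. With Lemma~\ref{lem:shift} and \eqref{eq:linear}, this gives, uniformly over bounded $w$,
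\[
\theta^+(a,z)=\theta+k^{-1/2}\big(\lambda\cdot(w+W)+o_P(1)\big).
\]
The same expansion holds for the pilot sample, with its own size in place of $k$. Its vector $W$ cancels in \eqref{eq:pilot}, so $\hat\lambda\to\lambda/\|\lambda\|$ in probability. Consequently $c\to z_{\gamma,D}$ in probability, and
\[
\bar\theta\le\theta+k^{-1/2}\big(\|\lambda\|z_{\gamma,D}+\lambda\cdot W+o_P(1)\big).
\]

Now assume the left side of \eqref{eq:efficient}, and fix $0<d<d_0=z_{\gamma,D}+z_\beta$. Lemma~\ref{lem:lower} at $w=d\lambda/\|\lambda\|$ and \eqref{eq:linear} give $\vartheta\ge\theta+k^{-1/2}(d\|\lambda\|-o(1))$. Hence $\liminf\Prb\{\bar\theta\le\vartheta\}\ge\Phi(d-z_{\gamma,D})$. Let $d\uparrow d_0$.
\end{proof}

\begin{proof}[Proof of (iii)]
Take $n=k^4$, $\mathcal X=\{0,1\}$, $\mathcal Y=\{1,2,3,4\}$, $\varphi(s)=\min(s/4,1)$ and
\[
R(x,1)=0,\qquad R(x,2)=R(x,3)=1,\qquad R(x,4)=2-2x.
\]
At the thresholds $0$, $1$ and $2$, the set has size $1+x$, $3+x$ and $4$ respectively. So, for every data distribution $Q$,
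\begin{equation}\label{eq:four}
4\theta(Q)\le1+Q\{X=1\}+2\,\Prb\{B>Q\{R=0\}\}+\Prb\{B>1-Q\{R=2\}\},
\end{equation}
with equality if $Q\{R=2\}=0$.

Under $P_{h,z}$, let $X$ and $Y\in\{1,2\}$ be independent, with
\[
P_{h,z}\{X=1\}=(1+z/\sqrt k)/2,\qquad P_{h,z}\{Y=1\}=q-1/k-\omega h.
\]
By (F4), $\theta(P_{0,0})=7/8-o(1/k)$. Put $\vartheta=7/8-k^{-2/3}$. Since $\eta=o(k^{-2/3})$, for every $C$ we eventually have $\vartheta+C\eta<\theta(P_{0,0})$.

By \eqref{eq:four} and (F4), for large $k$ every $Q$ with $\theta(Q)>\vartheta$ satisfies either $Q\{R=2\}\ge\alpha/2$, or both
\[
Q\{R=0\}\le q+1/k\qquad\text{and}\qquad Q\{X=1\}\ge1/2-5k^{-2/3}.
\]
We build two competitors from $k$ points. The first reports $\vartheta$ if no score equals $2$ and the one-sided binomial test of level $\gamma$ rejects the first inequality. Otherwise it reports $1$. The second does the same with the second inequality. Both are valid for large $k$, since $(1-\alpha/2)^k\le\gamma$ eventually.

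Under $P_{-d,0}$ and $P_{0,-d}$ respectively, they report $\vartheta$ with limiting probability $\Phi(d-z_\gamma)$. This exceeds $1-\beta$ whenever $d>d_0=z_\gamma+z_\beta$.

Suppose that a valid bound $\bar\theta$ were $1$-efficient. The event $\{\bar\theta\le\vartheta+C\eta\}$ would eventually have probability at most $\gamma$ under $P_{0,0}$. For every $d>d_0$, the lower limit of its probability would be at least $1-\beta$ under both $P_{-d,0}$ and $P_{0,-d}$.

The experiments $(P_{h,z}^{\otimes k})$ are locally asymptotically normal, with limit $N((h,z),I_2)$. The probabilities of our event are equicontinuous in $(h,z)$ on bounded sets, so they converge pointwise along a subsequence. Any such limit is the power function of a test in the limit experiment \citep[Theorem~15.1]{vdv1998}. By continuity, this test has level $\gamma$ at the origin, and power at least $1-\beta=\Phi(d_0-z_\gamma)$ at both $(-d_0,0)$ and $(0,-d_0)$.

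It is therefore most powerful against both alternatives. By the uniqueness part of the Neyman--Pearson lemma, it agrees almost everywhere with the indicators of two different half-planes. This is a contradiction.
\end{proof}

\end{document}
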